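\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Distributed TD Learning over Weakly Connected Directed Networks: A Necessary and Sufficient Condition for On-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which directed networks allow cooperative agents to evaluate their joint policy. The setting is a finite ergodic Markov decision process with a commonly observed state, private actions and rewards, and a fixed graph $\G$ of reliable synchronous links. Distributed temporal difference (TD) methods for the team reward have assumed strong connectivity. We show that less is needed if the agents may choose the random numbers with which they sample their actions, while the trajectory keeps exactly the law prescribed by the policy. Let $\Hh$ be $\G$ together with an arc $i\to\ell$ whenever the random choice of the action of $i$ affects the next state or the reward of $\ell$. Agent $j$ can learn the TD fixed point on all instances with a given $\Hh$ if and only if $\G$ is \emph{weakly} connected and every agent has a directed path to $j$ in $\Hh$. Under this condition one algorithm, which uses no shared seed and knows neither $\Hh$ nor the dynamics, attains the $\mathcal{O}(T^{-1})$ rate and the asymptotic covariance of centralized averaged TD(0) with $\mathcal{O}(\log^7T)$ bits per link. The number of extra samples is polynomial when the agents know $\G$ and a bound on the mixing time, and act on known statistics of the state with a known margin. When actions affect only private rewards, it can be exponential in the number of agents for every on-policy protocol.
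\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} cooperative multi-agent reinforcement learning (MARL), several agents act in one environment and each sees only its own reward. To evaluate their joint policy, they must estimate the discounted average of rewards that none of them observes in full. Temporal difference (TD) learning with linear function approximation \cite{sutton,tvr} is the standard tool for this task, and its distributed versions add messages between neighbors.

The demands on the network have been reduced step by step. Doan et al.\ \cite{doan} give finite-time bounds for distributed TD(0) with doubly stochastic weights. Sun et al.\ \cite{sun} treat Markovian samples without projection, and Wang et al.\ \cite{wang} add gradient tracking. Liu and Olshevsky \cite{liu} show that one final averaging can replace communication at every step. For directed networks, Lin et al.\ \cite{lin} analyze a push-sum method on uniformly strongly connected graph sequences. Yang, Zhao and Liu \cite{yang} propose the Push-Pull method PP-DTD, and report the single-agent rate $\mathcal{O}(T^{-1})$ on a strongly connected graph.

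Strong connectivity looks like the weakest possible assumption: without a directed path from $i$ to $j$, no message can tell $j$ about the reward of $i$. This reasoning is correct when each agent samples its actions with private random numbers. Suppose, however, that agent 1 can send to agent 2 but not conversely, and that the policy of agent 2 is to move left or right with equal probability. Agent 1 sends a fair coin. Agent 2 follows the coin if it wants to say $+1$, and goes the other way if it wants to say $-1$. In both cases it has followed its policy exactly. Yet agent 1, who knows the coin and sees the state, can read the message. The link has been reversed without changing the law of the data.

We find the exact reach of this effect in the model of \cite{yang}. Our contributions are as follows.
\begin{itemize}
\item[($i$)] We give a necessary and sufficient condition on a fixed network for on-policy evaluation (Corollary~\ref{cor}). The links must form a weakly connected graph, and links and influences together must carry a directed path from every agent to the learner. If every agent's random choice affects the state, then weak connectivity is the whole condition. The necessity also holds for protocols whose trajectories are only approximately on-policy (Theorem~\ref{t2}).
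\item[($ii$)] We give one algorithm, SIG-DTD, that works whenever the condition holds. It has the same asymptotic covariance as a single agent that runs averaged TD(0) on the team reward (Theorem~\ref{t1}). This result is asymptotic, and the burn-in can be very long.
\item[($iii$)] We bound the burn-in. If the graph and a bound $\tau$ on the mixing time are known, and the agents act on known statistics of the state with a known margin $\kappa$, then missing link directions cost $\widetilde{\mathcal{O}}(nd(\tau\kappa^{-2}+n))$ extra samples for $n$ agents and $d$ features (Theorem~\ref{t3}). The factor $d\kappa^{-2}$ is necessary. If influence passes only through private rewards, then a cost exponential in $n$ can be unavoidable, and our signalling scheme attains the exact exponent on the hard instance (Theorem~\ref{t4}).
\end{itemize}
The positive results need online control of how actions are sampled. They do not apply to logged data, and they give nothing beyond strong connectivity for deterministic policies.

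Signalling through actions is an old idea in decentralized control \cite{sandell}, and is also used in multiplayer bandits \cite{bp}. Sokota et al.\ \cite{sokota} send messages through a Markov decision process (MDP) and preserve the policy on average over messages. Wu et al.\ \cite{wu} trade reward for rate. Closest to our example, Chen and G\"und\"uz \cite{chen} preserve the policy for every message by giving an agent and an observer common randomness, as in perfectly secure steganography \cite{cachin}. Here no common randomness is given, and the question is which networks can supply it. Our cancelling pads are those of Chaum \cite{chaum}. Conditions that pair a directed path with an undirected path are known for secret transmission on directed networks \cite{jain,rrt}. Our constraint is stronger than secrecy, because the joint law of all actions is prescribed: even repeating or relaying a ciphertext through actions would violate it. In addition, our channels are unknown and noisy, and may respond only to several agents jointly.

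Section~\ref{s2} states the problem and the algorithm. Section~\ref{s3} contains the theorems and their proofs, and Section~\ref{s4} gives examples.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural unless a base is shown, and $\widetilde{\mathcal{O}}$ hides logarithmic factors. A \emph{sign} is an element of $\{-1,1\}$. The graph $\G$ has vertex set $\V=\{1,\dots,n\}$, $n\ge2$, and no loops. A link $i\to\ell$ lets $i$ send to $\ell$. We call $\G$ weakly connected if it is connected when directions are ignored.

\section{Problem formulation and algorithm}\label{s2}

The state space $\mathcal{S}$ and the action sets $\mathcal{A}^i$ are finite, and the initial state is fixed. An \emph{instance} consists of a kernel $p$, policies $\pi^i$ and reward laws $R^i$. Given the state $s_t$ and the joint action $a_t$, the next state is $s_{t+1}\sim p(\cdot|s_t,a_t)$. The rewards $r^i_t\sim R^i(\cdot|s_t,a_t,s_{t+1})$ lie in $[0,r_{\max}]$ and are conditionally independent across agents. This includes the deterministic rewards of \cite{yang}.

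Let $\pi(a|s)=\prod_i\pi^i(a^i|s)$, and let $P_\pi$ be the induced state kernel. The features $\phi(s)\in\mathbb{R}^d$ are the rows of a matrix $\Phi$, and $\gamma\in(0,1)$ is the discount factor. The following assumption is in force throughout.

\begin{ass}\label{a1}
The matrix $\Phi$ has full column rank, $\|\phi(s)\|\le1$ for all $s$, and $P_\pi$ is irreducible and aperiodic.
\end{ass}

Let $d_\pi$ be the stationary law and $\bar r_t=\frac1n\sum_ir^i_t$ the team reward. With expectations taken in stationarity, put
\[
A=\E\big[\phi(s_t)(\gamma\phi(s_{t+1})-\phi(s_t))^\top\big],\qquad b=\E[\phi(s_t)\bar r_t].
\]
The matrix $A$ is Hurwitz \cite{tvr}. The goal is to learn the TD fixed point $\theta^*=-A^{-1}b$.

Agent $i$ knows $n$, its index, its in- and out-neighbors, the state and action sets, $\phi$, $\gamma$, $r_{\max}$ and its own policy. It holds a private random variable $\omega^i$. These variables are independent of each other and of the environment. At step $t$ the agent sees $s_t$, exchanges one message on each of its links, chooses $a^i_t$, and receives $r^i_t$. A \emph{protocol} specifies its messages, actions and estimates $\hat\theta^i_t$ as functions of its \emph{view}, which consists of $\omega^i$ and all that it has observed.

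\begin{defn}
Let $\zeta_T=(s_0,a_0,r_0,\dots,s_T)$ be the trajectory, including the actions and rewards of all agents. Let $\Prob_\pi$ be its law when each action is drawn from the policy with fresh randomness. On a given instance, a protocol is \emph{$\delta$-on-policy up to $T$} if the law of $\zeta_T$ is within total variation distance $\delta$ of $\Prob_\pi$. It is \emph{on-policy} if this holds with $\delta=0$ for all $T$, that is, if $a_t$ always has conditional law $\pi(\cdot|s_t)$ given $\zeta_t$.
\end{defn}

An on-policy protocol cannot be distinguished from ordinary execution of $\pi$, even by an observer who sees every state, action and reward. The methods of \cite{lin,yang}, run along a trajectory, are on-policy protocols.

\begin{defn}
Agent $i$ \emph{influences} agent $\ell\ne i$ if there are a state $s$ and two joint actions in the support of $\pi(\cdot|s)$ that differ only in coordinate $i$ and give different laws of the pair (next state, reward of $\ell$). It \emph{moves the state} if two such actions give different laws of the next state. The \emph{influence graph} $\Hh$ consists of the links of $\G$ and all arcs $i\to\ell$ such that $i$ influences $\ell$.
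\end{defn}

An agent that moves the state has an arc to every other agent. The condition for agent $j$ to learn $\theta^*$ will be
\begin{equation}\label{C}
\G\text{ is weakly connected, and every agent has a directed path to $j$ in }\Hh. \tag{C$_j$}
\end{equation}

We now build the algorithm. Each agent runs TD(0) on its own rewards, starting from $\theta^i_0=0$, and averages the iterates:
\begin{equation}\label{td}
\theta^i_{t+1}=\theta^i_t+(t+1)^{-2/3}\phi(s_t)\big[r^i_t+(\gamma\phi(s_{t+1})-\phi(s_t))^\top\theta^i_t\big],\qquad x^i_t=\frac1t\sum_{u=1}^t\theta^i_u .
\end{equation}
All agents see the same states, so by linearity $\bar x_t=\frac1n\sum_ix^i_t$ is exactly the averaged TD(0) iterate for the team reward. As in one-shot averaging \cite{liu}, it remains to compute $\bar x_t$. This is where the actions are used.

A \emph{tilt} of agent $u$ at state $s$ is a function $\chi:\mathcal{A}^u\to[-1,1]$ with mean zero under $\pi^u(\cdot|s)$. To \emph{play the sign $\sigma$} is to draw an action from the distribution $\pi^u(\cdot|s)(1+\sigma\chi)$.

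A \emph{test} from $i$ to $\ell$ consists of a state $s$, a set $B\subseteq\V$ containing $i$, a tilt $\chi^u$ at $s$ for each $u\in B$, and a function $h:\mathcal{S}\times[0,r_{\max}]\to[-1,1]$. Its \emph{gain} is
\begin{equation}\label{gain}
\E_\pi\Big[h(s_{t+1},r^\ell_t)\prod_{u\in B}\chi^u(a^u_t)\,\Big|\,s_t=s\Big].
\end{equation}
A test is \emph{elementary} if, for some actions $\bar a^u$, state $x$ and integer $q\ge0$,
\[
\chi^u(a)=\mathbf{1}\{a=\bar a^u\}-\pi^u(\bar a^u|s),\qquad h(s',r)=\mathbf{1}\{s'=x\}(r/r_{\max})^q .
\]
Such a test can be named without knowing the instance, and each agent can compute its own tilt.

A \emph{plan} for receiver $j$ orders the agents of $\V\setminus\{j\}$ and gives each of them a parent $\ell(i)$, which is $j$ or comes after $i$. It also gives each $i\ne j$ either a test from $i$ to $\ell(i)$, with set $B_i$, or the label ``link'', in which case $B_i=\{i\}$. Let $g_i$ be the gain of the test. For the label ``link'', let $g_i=1$ if $i\to\ell(i)$ is a link of $\G$, and $g_i=0$ otherwise. The gain of the plan is $g=\prod_{i\ne j}g_i$. There are countably many plans whose tests are all elementary. We call them elementary, and fix an enumeration of them for each $j$.

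\begin{algorithm}[H]
\caption{One round of a plan for receiver $j$}\label{alg1}
\begin{algorithmic}[1]
\Require a sign $m^i$ at each agent $i\in\V$.
\State Each agent sends an independent uniform sign, called a pad, on each outgoing link. Agent $i$ computes the product $z^i$ of all pads that it sent or received.
\State For each $i\ne j$, each $u\in B_i\setminus\{i\}$ draws an independent uniform helper sign $w^{u,i}$. Each agent $u$ sets $\tilde z^u=m^uz^u\prod_iw^{u,i}$, where the product runs over its own helper signs.
\For{$i\ne j$, in the order of the plan (stage $i$)}
\State Agent $i$ computes $y^i=\tilde z^i\prod_{c:\,\ell(c)=i}\hat y^c$.
\State \emph{Link:} $i$ sends $y^i$ and $\ell(i)$ sets $\hat y^i=y^i$. If the link is missing, $\ell(i)$ draws $\hat y^i$ uniformly.
\State \emph{Test:} wait until the state of the test is visited. At that step $i$ plays $y^i$, and each $u\in B_i\setminus\{i\}$ plays $w^{u,i}$. Agent $\ell(i)$ then draws a sign $\hat y^i$ with mean $h(s_{t+1},r^{\ell(i)}_t)$.
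\EndFor
\State Agent $j$ outputs $O=\tilde z^j\prod_{c:\,\ell(c)=j}\hat y^c$.
\end{algorithmic}
\end{algorithm}

Line 1 and each link stage take one step. Every action not specified in line 6 is drawn from the policy with fresh randomness. The timing depends only on the states, so all agents can follow it.

\begin{algorithm}[H]
\caption{Distributed TD learning with on-policy signalling (SIG-DTD)}\label{alg2}
\begin{algorithmic}[1]
\Statex Each agent runs (\ref{td}) at every step. Let $t_k=\lceil e^{\sqrt k}\rceil$ and $\beta_k=\lceil\log_2(2t_k^2+1)\rceil$. Initial estimates are $0$.
\For{epoch $k=1,2,\dots$, consisting of the steps $t_k\le t<t_{k+1}$}
\State Agent $i$ clips $x^i_{t_k}$ to $[-t_k,t_k]^d$, rounds it to multiples of $1/t_k$, and encodes the result $\tilde x^i$ by $d\beta_k$ signs.
\For{each receiver $j$ and each of its first $k$ elementary plans}
\State Run $k$ rounds with all inputs $+1$. The average output is the \emph{pilot average}.
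\State For each $i$ and each sign $m$ of its code, run $k$ rounds with $m^i=m$ and all other inputs $+1$. The average output is the \emph{data average} of that sign.
\EndFor
\State Agent $j$ selects a plan whose pilot average is largest in absolute value. Using this plan, it decodes each sign as the sign of (pilot average)$\times$(data average).
\State At time $t_{k+1}$ any unfinished rounds are abandoned. Agent $j$ sets $\hat\theta^j$ to the mean of the $n$ decoded vectors, or to $0$ if the rounds are unfinished or a codeword is invalid. It keeps this estimate during epoch $k+1$.
\EndFor
\end{algorithmic}
\end{algorithm}

The pads make the transmitted signs uniform and cancel at the receiver. The helpers let an agent use an influence that appears only jointly with other actions. The pilots find a plan that works and reveal the sign of its gain.

\section{Convergence analysis}\label{s3}

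The only result on stochastic approximation that we need is the following one.

\begin{lem}[{\cite[Theorems 2 and 5]{borkar}}]\label{l1}
Under $\Prob_\pi$, we have $\sup_t\E\|x^i_t\|^4<\infty$ for each $i$, and
\[
\sqrt t(\bar x_t-\theta^*)\Rightarrow N(0,\Sigma^*),\qquad t\,\E\big[(\bar x_t-\theta^*)(\bar x_t-\theta^*)^\top\big]\to\Sigma^* .
\]
Here $\Sigma^*=A^{-1}\big(\sum_{u\in\mathbb{Z}}\E[e_0e_u^\top]\big)A^{-\top}$, where $e_t=\phi(s_t)[\bar r_t+(\gamma\phi(s_{t+1})-\phi(s_t))^\top\theta^*]$ is taken in stationarity.
\end{lem}

The cited theorems apply because the local and team recursions are affine with bounded coefficients and Hurwitz mean matrix $A$, their step-size exponent lies in $(1/2,1)$, and the chain $(s_t,r_t,s_{t+1})$ is uniformly ergodic.

\subsection{Convergence under condition (\ref{C})}

The proof has three steps:
\begin{itemize}
\item[($i$)] A round is on-policy and delivers the product of its inputs, scaled by the gain (Lemmas~\ref{l2} and~\ref{l3}).
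\item[($ii$)] Some elementary plan has nonzero gain (Lemma~\ref{l4}).
\item[($iii$)] Late epochs succeed with overwhelming probability (Lemma~\ref{l5}), so that Lemma~\ref{l1} transfers to agent $j$ (Theorem~\ref{t1}).
\end{itemize}

\begin{lem}\label{l2}
If $\G$ is weakly connected, then $\prod_{i\in\V}z^i=1$, and the signs $(z^i)_{i\ne j}$ are independent and uniform.
\end{lem}
\begin{proof}
For $C\subseteq\V$, the product $\prod_{i\in C}z^i$ equals the product of the pads on the links with exactly one endpoint in $C$. For $C=\V$ there is no such link. For nonempty $C\subseteq\V\setminus\{j\}$ there is at least one, so the product has mean zero. Signs whose nonempty products all have mean zero are independent and uniform.
\end{proof}

\begin{lem}\label{l3}
Suppose that $\G$ is weakly connected. Let $\F$ describe everything that happened before a round, and let the inputs $m^i$ be $\F$-measurable. For any plan, each joint action in the round has conditional law $\pi(\cdot|s_t)$ given $\F$ and $\zeta_t$, and
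\[
\E[O\mid\F]=g\prod_{i\in\V}m^i .
\]
\end{lem}
\begin{proof}
Condition on $\F$. Given the helper signs, $(\tilde z^i)_{i\ne j}$ are independent and uniform by Lemma~\ref{l2}. Hence all signs in the groups
\[
\Xi_i=\big(\tilde z^i,(w^{u,i})_{u\in B_i\setminus\{i\}}\big),\qquad i\ne j,
\]
are jointly independent and uniform.

Let $\F_i$ be generated by $\F$, the groups $\Xi_c$ and signs $\hat y^c$ of the earlier stages, and the trajectory up to the transmission of stage $i$. Until that moment, the pads and helper signs have entered the actions and the signs $\hat y^c$ only through the earlier groups. Thus $\Xi_i$ is independent of $\F_i$. Put $\sigma^i=y^i$, and $\sigma^u=w^{u,i}$ for $u\in B_i\setminus\{i\}$. Since $y^i$ is $\tilde z^i$ times an $\F_i$-measurable sign, $(\sigma^u)_{u\in B_i}$ are independent and uniform given $\F_i$.

In a test stage, given $\F_i$ and these signs, the joint action has law
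\begin{equation}\label{tilted}
\pi(a|s)\prod_{u\in B_i}\big(1+\sigma^u\chi^u(a^u)\big).
\end{equation}
The average of (\ref{tilted}) over the signs is $\pi(a|s)$. All other steps use fresh randomness, so the first claim follows.

Next let $\varepsilon_i=\hat y^i\prod_{u\in B_i}\sigma^u$. Multiplying (\ref{tilted}) by $\prod_u\sigma^u$ and averaging over the signs gives $\pi(a|s)\prod_u\chi^u(a^u)$. By (\ref{gain}), $\E[\varepsilon_i\mid\F_i]=g_i$. The same identity holds in a link stage. The $\varepsilon_c$ of earlier stages are $\F_i$-measurable, so $\E[\prod_{i\ne j}\varepsilon_i\mid\F]=g$.

Finally, let $W$ be the product of all helper signs. Each $\hat y^c$ is used by exactly one parent, and $\prod_iz^i=1$. Therefore
\[
O\prod_{i\ne j}y^i=\prod_{i\in\V}\tilde z^i\prod_{i\ne j}\hat y^i=W\prod_{i\in\V}m^i\prod_{i\ne j}\hat y^i .
\]
All factors are signs, so this rearranges to $O=\prod_{i\in\V}m^i\prod_{i\ne j}\varepsilon_i$. Taking the conditional expectation finishes the proof.
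\end{proof}

\begin{lem}\label{l4}
If every agent has a directed path to $j$ in $\Hh$, then some elementary plan for $j$ has nonzero gain.
\end{lem}
\begin{proof}
Order the agents by decreasing distance to $j$ in $\Hh$, and let $\ell(i)$ be the next vertex on a shortest path. If $i\to\ell(i)$ is a link, use it. Otherwise $i$ influences $\ell=\ell(i)$ at some state $s$. Finite measures on $[0,r_{\max}]$ are determined by their moments. Hence for some elementary $h$ the function
\[
f(a)=\E[h(s_{t+1},r^\ell_t)\mid s_t=s,\,a_t=a]
\]
depends on $a^i$ on the support of $\pi(\cdot|s)$.

Work in $L^2(\pi(\cdot|s))$, and let $E_i$ denote averaging over $a^i$. Then $f-E_if\ne0$. The elementary tilts of agent $u$ span the mean-zero functions of $a^u$. Since $\pi(\cdot|s)$ is a product measure, the products $\prod_{u\in B}\chi^u$ of elementary tilts, over all $B\subseteq\V$, span the whole space. The map $f\mapsto f-E_if$ annihilates the products with $i\notin B$ and fixes the others. So $f-E_if$ is a linear combination of products with $i\in B$. Because
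\[
\langle f,f-E_if\rangle=\|f-E_if\|_{L^2}^2>0,
\]
one such product has a nonzero inner product with $f$. This inner product is the gain (\ref{gain}) of an elementary test from $i$ to $\ell$.
\end{proof}

\begin{lem}\label{l5}
Under (\ref{C}) there are constants $C,c>0$, depending on the instance, such that for every $k$, with probability at least $1-Ce^{-ck}$, all rounds of epoch $k$ finish in time and agent $j$ decodes every sign correctly.
\end{lem}
\begin{proof}
It suffices to treat large $k$. Consider the rounds of epoch $k$ run to completion, ignoring the deadline. Their number is
\begin{equation}\label{rounds}
nk^2(1+nd\beta_k)=\mathcal{O}(k^{5/2}).
\end{equation}
During a wait the state evolves by $P_\pi$, which is finite and irreducible. So a wait exceeds $k$ steps with probability exponentially small in $k$, uniformly in its starting state. If no wait exceeds $k$ steps, the rounds take $\mathcal{O}(k^{7/2})$ steps. For large $k$ this is less than $t_{k+1}-t_k\ge e^{\sqrt k}/(2\sqrt{k+1})-1$.

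By Lemma~\ref{l4}, for large $k$ the first $k$ plans for $j$ include a fixed plan with gain $g_*\ne0$. By Lemma~\ref{l3}, the outputs in a pilot average have conditional mean $g$, and those in a data average have conditional mean $gm$, where $g$ is the gain of the plan used. By the Azuma--Hoeffding inequality, each average deviates from this value by more than $|g_*|/4$ with probability at most $2e^{-kg_*^2/32}$.

Suppose that none of the $k(1+nd\beta_k)$ averages of agent $j$ deviates so much. Then the selected pilot average has absolute value at least $3|g_*|/4$, so the selected plan has $|g|\ge|g_*|/2$. Its pilot and data averages therefore have the signs of $g$ and $gm$, and decoding is correct. A union bound over the waits and averages gives the claim.
\end{proof}

\begin{thm}\label{t1}
Suppose that $\G$ is weakly connected. Then SIG-DTD is on-policy on every instance, and it sends $\mathcal{O}(\log^7T)$ bits on each link in the first $T$ steps. If in addition every agent has a directed path to $j$ in $\Hh$, then
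\[
\sqrt T(\hat\theta^j_T-\theta^*)\Rightarrow N(0,\Sigma^*),\qquad T\,\E\big[(\hat\theta^j_T-\theta^*)(\hat\theta^j_T-\theta^*)^\top\big]\to\Sigma^* .
\]
In particular, $\E\|\hat\theta^j_T-\theta^*\|^2=(\operatorname{tr}\Sigma^*+o(1))/T$.
\end{thm}
\begin{proof}
Lemma~\ref{l3} applies at every step of every round, including abandoned rounds. So the protocol is on-policy, and Lemma~\ref{l1} is available. A round sends at most two bits per link, and at most $\log^2T$ epochs start by time $T$. Summing (\ref{rounds}) gives the bit count.

Let $t_{k+1}\le T<t_{k+2}$. Clipping and rounding give
\[
\E\|\tilde x^i-x^i_{t_k}\|^2\le2\,\E\big[\|x^i_{t_k}\|^2\mathbf{1}\{\|x^i_{t_k}\|>t_k\}\big]+2d\,t_k^{-2}\le2\big(\E\|x^i_{t_k}\|^4+d\big)t_k^{-2}.
\]
On the event of Lemma~\ref{l5}, $\hat\theta^j_T=\frac1n\sum_i\tilde x^i$. Off this event, both vectors still lie in $[-t_k,t_k]^d$. Hence
\[
\E\|\hat\theta^j_T-\bar x_{t_k}\|^2=\mathcal{O}\big(t_k^{-2}+t_k^2e^{-ck}\big)=\mathcal{O}(t_k^{-2}).
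\]
Since $t_k/T\to1$, we get $\sqrt T(\hat\theta^j_T-\bar x_{t_k})\to0$ in $L^2$. Both limits now follow from Lemma~\ref{l1}.
\end{proof}

Theorem~\ref{t1} gives the rate reported for PP-DTD, with the centralized constant, on graphs where two agents may have no directed path between them in either direction. The comparison with $\bar x_{t_k}$ used only bounded fourth moments. It therefore holds for any other local estimator with this property.

\subsection{Necessity of condition (\ref{C})}

\begin{thm}\label{t2}
Suppose that (\ref{C}) fails for some instance. Then there are two instances with the same influence graph as this one, which differ from it only in the reward law of one agent and have fixed points $\theta'\ne\theta''$, with the following property. For every $T$ and every protocol that is $\delta$-on-policy up to $T$ on both instances, the two laws of the view of $j$ at time $T$ are within total variation distance $2\delta$. Consequently, on one of the two instances,
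\[
\Prob\big(\|\hat\theta^j_T-\theta^*\|\ge\tfrac12\|\theta'-\theta''\|\big)\ge\tfrac12-\delta .
\]
\end{thm}
\begin{proof}
In each of the two cases below we define a set $U$ that contains $j$, and pick any $i\notin U$. Choose a state $x$ with $\phi(x)\ne0$. The two instances replace $r^i_t$ by
\[
\tfrac12r^i_t\qquad\text{and}\qquad\tfrac12\big(r^i_t+r_{\max}\mathbf{1}\{s_t=x\}\big).
\]
For each state these maps are injective, so $\Hh$ is unchanged. The vectors $b$ differ by $d_\pi(x)r_{\max}\phi(x)/(2n)\ne0$, so the fixed points differ.

\textbf{Case 1: some agent has no path to $j$ in $\Hh$.} Let $U$ be the set of agents that have one, including $j$. No arc of $\Hh$ enters $U$, so $U$ receives no outside messages. The rewards are conditionally independent, so the law of $(s_{t+1},(r^\ell_t)_{\ell\in U})$ given $(s_t,a_t)$ is determined by the laws of the pairs $(s_{t+1},r^\ell_t)$, $\ell\in U$. The support of $\pi(\cdot|s)$ is a product set. Changing one coordinate at a time shows that, on this support, the joint law does not depend on the actions outside $U$.

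Consider a reference system in which $U$ runs the protocol and the other agents take fixed supported actions in each state. The law of the views of $U$ in this system does not involve $R^i$. In either instance, we can couple the views of $U$ with the reference views so that they agree until an unsupported joint action is taken. This happens before time $T$ with probability at most $\delta$. The triangle inequality gives the bound $2\delta$.

\textbf{Case 2: $\G$ is not weakly connected.} Let $U$ be the weak component of $j$ and $U'$ its complement. Let $\zeta^U$ consist of the states in $\zeta_T$ and the actions and rewards of $U$. No link joins $U$ and $U'$. So the messages and actions of $U$ are functions of $\omega^U=(\omega^\ell)_{\ell\in U}$, the states and the rewards of $U$.

Let $E(\zeta^U)$ be the set of values of $\omega^U$ that produce the actions in $\zeta^U$ when fed with its states and rewards. Define $E'(\zeta^{U'})$ in the same way. The joint law of $(\omega^U,\omega^{U'},\zeta_T)$ is
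\[
\Prob(d\omega^U)\,\Prob(d\omega^{U'})\,\mathbf{1}\{\omega^U\in E(\zeta^U)\}\,\mathbf{1}\{\omega^{U'}\in E'(\zeta^{U'})\}\,\nu(d\zeta_T),
\]
where $\nu$ is formed from the transition and reward kernels and counting measure on the actions. Thus, given $\zeta_T$, the variable $\omega^U$ has its prior law conditioned on $E(\zeta^U)$. This conditional law depends only on $\zeta^U$, and is the same in both instances.

The view of $j$ is a function of $(\omega^U,\zeta^U)$. It is therefore obtained from $\zeta^U$ by the same Markov kernel in both instances. Under $\Prob_\pi$, the law of $\zeta^U$ does not depend on $R^i$. So its two actual laws are within $2\delta$, and the same holds for the views.

In both cases, the open balls of radius $\frac12\|\theta'-\theta''\|$ around the two fixed points are disjoint. The two error probabilities thus sum to at least $1-2\delta$.
\end{proof}

Theorems~\ref{t1} and~\ref{t2} together give the characterization.

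\begin{cor}\label{cor}
Fix $\G$ and $j$, and let $\Hh$ be the influence graph of some instance. The following are equivalent.
\begin{itemize}
\item[(a)] Some protocol is on-policy and satisfies $\hat\theta^j_T\to\theta^*$ in probability on every instance with influence graph $\Hh$.
\item[(b)] Condition (\ref{C}) holds.
\item[(c)] On every such instance, SIG-DTD is on-policy and attains the limits of Theorem~\ref{t1} at agent $j$.
\end{itemize}
If every agent moves the state, then $\Hh$ is complete, and (b) says only that $\G$ is weakly connected.
\end{cor}

\subsection{Finite-time cost of missing directions}

SIG-DTD searches through all plans, and the gain of a plan is a product of $n-1$ factors. Both features can be avoided when the agents act on a known statistic of the state. Let $\tau$ be an integer with $\max_s\|P_\pi^\tau(s,\cdot)-d_\pi\|_{\rm TV}\le1/4$. Then the distance after $t$ steps is at most $2^{-\lfloor t/\tau\rfloor}$ \cite{lp}.

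\begin{defn}
Agent $v$ is \emph{$\kappa$-audible} if there are tilts $\chi(s,\cdot)$ of $v$ at all states, and a vector-valued function $\psi$ on $\mathcal{S}\times\mathcal{S}$ with $\|\psi\|\le1$, such that $\|\mu\|\ge\kappa>0$, where
\[
\mu(s)=\E_\pi[\chi(s,a^v_t)\psi(s,s_{t+1})\mid s_t=s],\qquad\mu=\sum_sd_\pi(s)\mu(s).
\]
\end{defn}

One may take $\psi(s,s')=\phi(s')$, for example. In Lemma~\ref{l6} and Theorem~\ref{t3}, the agents know $\G$, $\kappa$, $\tau$, the audible agents and their functions $\psi$. Each audible agent knows its tilts. The vectors $\mu$ need not be known. Put $L=\lceil640\tau/\kappa^2\rceil$.

\begin{lem}\label{l6}
Let $u\to i$ be a link, and suppose that $i$ has a directed path in $\G$, possibly of length zero, to a $\kappa$-audible agent $v$. For any $N\ge1$, agent $i$ can send a sign $m$ to $u$ on-policy in at most $4LN+n$ steps, using at most one bit per link per step. Conditionally on the past, the error probability is at most $e^{-N/8}$.
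\end{lem}
\begin{proof}
We use $N$ blocks, each consisting of $L$ pilot steps and $L$ data steps. Agent $u$ first sends to $i$ an independent uniform sign $\lambda_t$ for each of these steps. Agent $i$ forwards to $v$ the sign $\sigma_t=\lambda_t$ for a pilot step and $\sigma_t=m\lambda_t$ for a data step. With pipelining along a simple path, this takes at most $2LN+n$ steps.

Agent $v$ then plays $\sigma_t$ at step $t$. Write $\psi_t=\psi(s_t,s_{t+1})$. In each block, $u$ computes the averages $Z_0$ and $Z_1$ of $\lambda_t\psi_t$ over the pilot and data steps, and votes for the sign of $\langle Z_0,Z_1\rangle$. It outputs the majority vote.

Let $\F_t$ be generated by the past before the transmission, the trajectory $\zeta_t$, and the signs $\sigma$ already played. Given $\F_t$, the sign $\sigma_t$ is uniform. So the action is on-policy, the state evolves by $P_\pi$, and $\E[\sigma_t\psi_t\mid\F_t]=\mu(s_t)$. The vectors $\xi_t=\sigma_t\psi_t-\mu$ satisfy $\|\xi_t\|\le2$, and for $t'>t$,
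\[
\big\|\E[\xi_{t'}\mid\F_{t+1}]\big\|\le2\cdot2^{-\lfloor(t'-t-1)/\tau\rfloor}.
\]
Hence a sum of $L$ consecutive $\xi_t$ has conditional second moment at most $L(4+16\tau)\le20\tau L$, given the past of its block.

Both $Z_0-\mu$ and $mZ_1-\mu$ are averages of this kind. By Chebyshev's inequality, each has norm above $\kappa/2$ with conditional probability at most $80\tau/(L\kappa^2)\le1/8$. If neither does, then $Z_0$ and $mZ_1$ are within angle $\pi/6$ of $\mu$, and the vote is correct. So each vote is wrong with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, at least half of them are wrong with probability at most $e^{-N/8}$.
\end{proof}

\begin{thm}\label{t3}
Suppose that $\G$ is weakly connected, and that every agent other than $j$ has a directed path in $\G$, possibly of length zero, to a $\kappa$-audible agent. Assume the knowledge stated above. Let each agent $i$ hold a vector $x^i\in[-R,R]^d$. For $\epsilon\in(0,R]$ and $\delta\in(0,1)$, put
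\[
\beta=\big\lceil\log_2(2n\lceil R/\epsilon\rceil+1)\big\rceil,\qquad N=\lceil8\log(nd\beta/\delta)\rceil,\qquad\Delta=nd\beta(4LN+n).
\]
There is an on-policy protocol, with at most one bit per link per step, that runs for at most $\Delta$ steps and gives $j$ the vector $\frac1n\sum_ix^i$ up to $\epsilon$ in each coordinate, with probability at least $1-\delta$. If $j$ also has such a path, then all agents obtain this vector in $2\Delta$ steps with probability at least $1-2\delta$.
\end{thm}
\begin{proof}
Each agent rounds $x^i/\epsilon$ to an integer vector. Sums are computed modulo $2n\lceil R/\epsilon\rceil+1$. Thus each partial sum takes $d\beta$ bits, and the residue determines the total.

Root a spanning tree of the undirected version of $\G$ at $j$. Starting from the leaves, each agent sends to its parent the sum of its own vector and those received from its children. If there is a link from child to parent, each bit takes one step. Otherwise there is a link from parent to child, and Lemma~\ref{l6} applies. At most $(n-1)d\beta$ bits are sent, one at a time, and each fails with probability at most $\delta/(nd\beta)$. For the last claim, send the total back down the tree in the same way.
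\end{proof}

Applied to the clipped averages $x^i_{T-\Delta}$ with $R=T$ and $\epsilon=1/T$, Theorem~\ref{t3} shows that the missing directions cost a delay of $\Delta=\widetilde{\mathcal{O}}(nd(\tau\kappa^{-2}+n))$ samples. The numbers of states and joint actions do not appear separately in this bound.

For the lower bounds we need a known strong data processing inequality \cite{ag}. We include its short proof. Let $\Psi(x)$ be $\log2$ minus the entropy of a sign with mean $x$. Then
\[
\Psi(x)=\sum_{q\ge1}\frac{x^{2q}}{2q(2q-1)},\qquad\text{so}\qquad\Psi(\rho x)\le\rho^2\Psi(x)\quad\text{for }0\le\rho\le1 .
\]

\begin{lem}\label{l7}
Let $X$ be uniform on $\{-1,1\}^T$, and let $Q$ be any random variable. Let $Y_t=X_t\eta_t$, where the $\eta_t$ are independent signs with mean $\rho\in[0,1]$, independent of $(Q,X)$. Then $I(Q;Y)\le\rho^2I(Q;X)$.
\end{lem}
\begin{proof}
Let $Q_t=(Q,X_{<t},\eta_{<t})$. The signs $X_t$ and $Y_t$ are uniform, so
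\[
I(Q_t;Y_t)=\E\,\Psi(\rho\,\E[X_t|Q_t])\le\rho^2\,\E\,\Psi(\E[X_t|Q_t])=\rho^2I(Q_t;X_t).
\]
Each of $X$ and $Y$ has independent coordinates. The chain rule therefore gives
\[
I(Q;Y)=\sum_tI(Q,Y_{<t};Y_t)\le\sum_tI(Q_t;Y_t)\le\rho^2\sum_tI(Q,X_{<t};X_t)=\rho^2I(Q;X).\qedhere
\]
\end{proof}

\begin{thm}\label{t4}
\begin{itemize}
\item[(i)] For every $d\ge1$ and $\kappa\in(0,1]$, there is a family of instances with two agents, the single link $1\to2$, $\tau=1$, and agent 2 $\kappa$-audible, on which every protocol satisfies
\[
\sup_{\rm family}\E\|\hat\theta^1_T-\theta^*\|^2\ge\frac{d}{8\pi e}\exp\Big(-\frac{2\kappa^2T}{d}\Big).
\]
\item[(ii)] For every odd $n\ge3$ and $\rho\in(0,1)$, there are a graph and two one-state instances that satisfy (\ref{C}) and have different fixed points, with the following properties. Every arc of $\Hh$ that is not a link has a test of gain $\rho$. Nevertheless, if a protocol is on-policy on both instances and lets $j$ identify the instance at time $T$ with error probability at most $1/4$ on each, then
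\[
T\ge\tfrac16\rho^{-(n-1)} .
\]
Repeating Algorithm~\ref{alg1} with a suitable plan achieves this error probability with $T=\mathcal{O}(n\rho^{-(n-1)})$.
\end{itemize}
\end{thm}
\begin{proof}
\textbf{Part ($i$).} A state is a pair $(x,\sigma)\in\{1,\dots,d\}\times\{-1,1\}$, and its feature is the $x$-th unit vector. Agent 1 has one action and zero reward. The action of agent 2 is a sign $a$, uniform under its policy. Its reward in state $(x,\sigma)$ is $\varrho_x$, where $\varrho\in[0,1]^d$ indexes the family. The next $x$ is uniform and independent of everything else, and the next $\sigma$ has mean $\kappa a$. Under the policy the states are independent, so $\tau=1$. The choice $\chi=a$, with $\psi$ equal to the next $\sigma$, gives $\mu=\kappa$.

The value function is exactly representable, and
\[
\theta^*=\frac12\Big(\mathbf{I}+\frac{\gamma}{(1-\gamma)d}\mathbf{1}\mathbf{1}^\top\Big)\varrho .
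\]
Inverting this map turns $\hat\theta^1_T$ into an estimate $\hat\varrho$ with $\|\hat\varrho-\varrho\|\le2\|\hat\theta^1_T-\theta^*\|$.

Let $\varrho$ be uniform on the cube. The view of agent 1 consists of $\omega^1$ and the states. Each new state has entropy at most $\log(2d)$, and has entropy $\log(2d)-\Psi(\kappa)$ given $\varrho$, the past and the action. Hence $I(\varrho;\hat\varrho)\le T\Psi(\kappa)\le T\kappa^2$. On the other hand, the Gaussian maximum entropy bound \cite{ct} gives
\[
I(\varrho;\hat\varrho)\ge-\frac d2\log\Big(\frac{2\pi e}{d}\,\E\|\hat\varrho-\varrho\|^2\Big).
\]
Combining the last three inequalities proves the claim.

\textbf{Part ($ii$).} Let $n=2M+1$, and let $\G$ be the alternating path
\[
j\leftarrow c_1\to v_1\leftarrow c_2\to v_2\leftarrow\cdots\leftarrow c_M\to v_M .
\]
There is one state, with $\phi=1$, and $r_{\max}=1$. The agents $j$ and $c_k$ have one action each. The action of $v_k$ is a sign, uniform under its policy. The reward of $j$ is
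\[
r^j_t=\sum_{k=1}^M2^{-k}\,\frac{1+a^{v_k}_t\eta^k_t}{2},
\]
where the $\eta^k_t$ are independent signs with mean $\rho$. It reveals exactly the noisy signs $a^{v_k}_t\eta^k_t$. Agent $v_M$ has a constant reward $m\in\{0,1\}$, which indexes the two instances. All other rewards are zero.

The arcs of $\Hh$ that are not links are the arcs $v_k\to j$, so (\ref{C}) holds. The test with $B=\{v_k\}$, $\chi(a)=a$ and $h$ equal to the $k$-th noisy sign has gain $\rho$. The plan that uses these tests and the links $c_k\to v_k$ has gain $\rho^M$, and a round takes $n$ steps. By Lemma~\ref{l3} and the Azuma--Hoeffding inequality, a majority vote over $\lceil3\rho^{-2M}\rceil$ rounds delivers $m$ with error probability at most $1/4$.

For the lower bound, let $m$ be uniform. Let $X_k\in\{-1,1\}^T$ be the action sequence of $v_k$, and $Y_k$ its noisy version. Define
\[
Z_k=(\omega^j,\omega^{c_1},Y_1,\dots,Y_k),\qquad F_k=(m,X_{k+1},\dots,X_M),\qquad J_k=I(Z_k;F_k).
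\]
The view of $j$ is a function of $Z_M$, and $F_M=m$. For $k<M$, the sequence $X_k$ is a function of $\omega^{c_k}$, $\omega^{c_{k+1}}$ and $\omega^{v_k}$. The sequence $X_M$ is a function of $\omega^{c_M}$, $\omega^{v_M}$ and $m$. For $1\le k\le M$ we have two independence properties.
\begin{itemize}
\item $Z_{k-1}$ is independent of $F_k$. Indeed, $Z_{k-1}$ uses only the randomness of $j$, $c_1,\dots,c_k$ and $v_1,\dots,v_{k-1}$, and the noises $\eta^1,\dots,\eta^{k-1}$. The variable $F_k$ uses only $m$ and the randomness of $c_{k+1},\dots,c_M$ and $v_{k+1},\dots,v_M$.
\item $X_k$ is uniform and independent of $F_k$, because the protocol is on-policy for both values of $m$.
\end{itemize}
By the first property and the chain rule,
\[
J_k=I(Y_k;F_k\mid Z_{k-1})\le I(Y_k;Z_{k-1},F_k).
\]
The noise $\eta^k$ is independent of $(X_k,Z_{k-1},F_k)$. So Lemma~\ref{l7} bounds the right-hand side by $\rho^2I(X_k;Z_{k-1},F_k)$. Using the second property and then the first,
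\[
I(X_k;Z_{k-1},F_k)=I(X_k;Z_{k-1}\mid F_k)=I(Z_{k-1};X_k,F_k)=J_{k-1}.
\]
Thus $J_k\le\rho^2J_{k-1}$. For $k=1$ the last display also gives $J_0\le T\log2$. Hence $J_M\le\rho^{2M}T\log2$.

By Fano's inequality \cite{ct}, error probability at most $1/4$ requires $J_M\ge\Psi(1/2)>\frac16\log2$. Since $2M=n-1$, the bound follows.
\end{proof}

Part ($i$) shows that a root mean square error $\epsilon$ per coordinate requires order $d\kappa^{-2}\log(1/\epsilon)$ steps as $\epsilon\to0$. This matches the dependence of Theorem~\ref{t3} on $d$, $\kappa$ and $\epsilon$ up to logarithmic factors. Part ($ii$) shows that the product form of the gain in Lemma~\ref{l3} is inherent. If the same noisy signs formed the next state, instead of the reward of $j$, then every $v_k$ would be $\rho$-audible. Theorem~\ref{t3} would then deliver $m$ in $\widetilde{\mathcal{O}}(n\rho^{-2}+n^2)$ steps. So the same observations lead to a polynomial cost when they are public, and to an exponential cost when they are private.

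\section{Examples}\label{s4}

We illustrate the condition with three analytic examples.

\emph{Robots that only listen.} Consider the cooperative navigation task \cite{lowe} used in \cite{yang}, with finitely many positions and an ergodic policy. Suppose that each robot, in some state, randomizes between moves with different outcomes. Then every robot moves the state. Let $\G$ be a star whose links all point away from one agent. The other agents never send a message. By Theorem~\ref{t1}, every agent still learns the team value with the centralized asymptotic covariance.

\emph{Influence that no single action reveals.} Let three agents choose uniform signs, and let the next state be $a^1a^2a^3$. No action, and no pair of actions, is correlated with the next state. Nevertheless each agent moves the state, and the test with $B=\{1,2,3\}$, $\chi^u(a)=a$ and $h=s'$ has gain one. On the graph $1\to2\leftarrow3$, all agents can learn $\theta^*$. If either link is deleted, no agent can do so on-policy, although $\Hh$ remains complete.

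\emph{Deterministic policies.} If all policies are deterministic, then $\Hh=\G$. Condition (\ref{C}) holds for all $j$ exactly when $\G$ is strongly connected, so the usual assumption is necessary in this case.

\section{Conclusion}

For fixed networks and a commonly observed state, we characterized when on-policy evaluation of the team reward is possible. The links must be weakly connected, because they supply the shared randomness. The information itself may travel along links or through the environment. Whenever evaluation is possible, the asymptotic covariance of centralized averaged TD(0) is attainable. The burn-in is polynomial under a known audibility margin, and can be exponential when actions affect only private rewards. We have not determined the best dependence on $n$ and $\tau$ in Theorem~\ref{t3}. Time-varying graphs, partially observed states and policy improvement also remain open.

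\end{document}
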